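# A Cube-Root Threshold for the Partition Vertex Cover Problem in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the `Partition-VC` problem, the edges of an $n$-vertex graph with vertex costs are split into $r$ parts, and we seek a cheapest vertex set that covers a prescribed number of edges in every part. Bera, Gupta, Kumar and Roy gave an $O(\log r)$-approximation algorithm. We show that, for $\log^2 n\le r\le n/\log^2 n$, this ratio cannot be achieved in one pass over the edges without $\Omega(n^2\log r)$ bits of memory, which is the size of the whole input. In the same range, every ratio up to $(r/\log n)^{1/3}/400$ needs $\Omega(n^2)$ bits, even with randomness and unlimited time. The exponent $1/3$ is optimal. For simple graphs with polynomially bounded integer costs, we give a deterministic one-pass algorithm with ratio $O(r^{1/3}\log r\log n)$ that uses $\tilde O(nr^6)$ bits and exponential time.

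## 1 Introduction

The `Partition-VC` problem was introduced by Bera, Gupta, Kumar and Roy [6]. Its input is a simple graph $G=(V,E)$ on $n$ vertices with positive integer costs $c_v$, a partition of $E$ into parts $P_1,\dots,P_r$, and demands $k_i\le |P_i|$. A vertex set is *feasible* if it covers at least $k_i$ edges of $P_i$ for every $i$, and OPT is the least cost of a feasible set. Bera et al. obtained an $O(\log r)$-approximation, and showed that this is optimal in polynomial time by encoding `Set Cover` on $r$ elements.

Since the order of the ratio is settled, we ask how much of the graph an algorithm must retain to achieve it. The knapsack cover inequalities of [6] use the exact demand left over by a vertex set, and that set is known only after the graph has been read. On the other hand, the hard instances of [6] have $k_i=1$, and for those it is enough to keep $nr$ bits saying which vertex touches which part. One might hope that $n\cdot\mathrm{poly}(r,\log n)$ bits always suffice.

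In this paper we refute this, and determine the ratio that such memory allows, up to polylogarithmic factors. A *one-pass $\alpha$-approximation algorithm* knows $V$, the costs and the demands in advance. It reads each edge once, with the index of its part, in adversarial order. With probability at least $2/3$, it must then output a feasible set of cost at most $\alpha\cdot\mathrm{OPT}$. Running time is not restricted. Throughout, $2\le r\le n^2$, logarithms are to base 2, and $\tilde O$ hides powers of $\log n$.

- **Lower bound (Theorem 1).** Let $r\le n/\log^2 n$ and $\omega=(r/\log n)^{1/3}$. Every ratio $1\le\alpha\le\omega/400$ requires $\Omega(n^2\log(\omega/\alpha))$ bits, even on bipartite graphs.
- **Upper bound (Theorem 2).** If the costs are at most $n^{O(1)}$, ratio $O(r^{1/3}\log r\log n)$ is achievable deterministically with $\tilde O(nr^6)$ bits, in exponential time.

For example, let $r=n^\gamma$ with $0<\gamma<1/6$. As the ratio passes from $r^{1/3-\varepsilon}$ to $r^{1/3+\varepsilon}$, the memory needed drops from $\Theta(n^2\log n)$ to $\tilde O(n^{1+6\gamma})$.

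**Our Techniques:** The number of edges of $P_i$ covered by two vertices is the sum of their degrees in $P_i$, minus one if the edge joining them lies in $P_i$. In our hard instance this one edge decides feasibility. Each vertex may touch a random $1/\omega$ fraction of the parts. The edge joining a given pair can then lie in any of about $r/\omega^2$ parts, while a third vertex can make up the shortfall in only about $r/\omega^3$ of them. An algorithm that has forgotten where the edge lies must buy $\Omega(\omega)$ further vertices.

The algorithm reverses this count. Among expensive vertices, it pays for forgotten edges at three levels: globally, per vertex of the optimum, and per pair of such vertices. Each level costs about $r^{1/3}\cdot\mathrm{OPT}$. Cheap vertices need a different argument, because the optimum may contain very many of them. There we run many copies of the edge-packing procedure of Bar-Yehuda and Even [3], and let parts share vertex capacities when their earlier packings overlap.

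**Related Work:** Inamdar and Varadarajan [13] and Chekuri, Quanrud and Zhang [8] extended the result of [6] to other set systems. Bandyapadhyay, Banik and Bhore [2] gave a $(2+\varepsilon)$-approximation for unit costs and fixed $r$. Dabas, Khuller and Rivkin [11] obtained ratio 2 for general costs in time $n^{O(r)}$. All these algorithms access the whole graph.

Streaming `Set Cover` has been studied extensively [1, 7, 12, 14]. However, an instance with $n$ sets and $r$ elements has only $nr$ bits, so no larger lower bound can be imported through the reduction of [6]. Exact `Vertex Cover` needs quadratic memory [9], but it has a 2-approximation in $\tilde O(n)$ bits by [3]. McGregor and Vu [17] and Bateni, Esfandiari and Mirrokni [4] gave small sketches that preserve coverage approximately, which does not suffice for exact demands. We know of no earlier streaming bounds specific to `Partition-VC`.

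Two ideas from this literature are used below. Our lower bound forces the algorithm to trap a hidden index in a short list, as Assadi, Khanna and Li [1] do for `Set Cover`. Our algorithm estimates coverage by cut sparsifiers, as in [17].

Section 2 proves the lower bound. Section 3 gives the algorithm and some extensions, and Section 4 lists the questions that remain.

## 2 Hardness of the `Partition-VC` problem in one pass

Let $n$ be sufficiently large, let $r\le n/\log^2 n$, and suppose that $\omega=(r/\log n)^{1/3}\ge400$. Put $N=\lfloor n/5\rfloor$, and let $L$ and $R$ be disjoint sets of $N$ vertices each. We first fix the parts that each of these vertices may touch.

**Lemma 1.** *There are sets $T_v\subseteq[r]$, for $v\in L\cup R$, such that for all distinct $a,b,v$,*
$$|T_a\cap T_b|\ge \tfrac12\,\omega\log n\qquad\text{and}\qquad |T_a\cap T_b\cap T_v|\le 6\log n .$$

*Proof.* Put each index into each set independently with probability $1/\omega$. The two sizes are binomial, with means $\omega\log n$ and $\log n$. By Chernoff bounds, the inequalities fail with probability at most $e^{-\omega\log n/8}$ and $2^{-6\log n}$ respectively. A union bound over pairs and triples finishes the proof. ∎

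We now describe the instance. Every demand is $2N$, and the vertices are:

- the vertices of $L\cup R$, each of cost $r$;
- hubs $z_1,\dots,z_r$, each of cost 1;
- spare vertices $y_1,\dots,y_r$, each of cost $r$;
- a set $W$ of the remaining $n-2N-2r\ge 2N$ vertices, each of cost $5r^2$.

The stream has two phases. The first phase presents all edges $ab$ with $a\in L$ and $b\in R$. Edge $ab$ lies in part $\pi(a,b)$, which is chosen uniformly from $T_a\cap T_b$, independently for all pairs. Let $d_i(v)\le N$ be the resulting degree of $v$ in part $i$.

The second phase depends on these degrees and on a pair $(a,b)\in L\times R$. For every $i$, it joins $z_i$ to the first $2N-d_i(a)-d_i(b)$ vertices of $W$, and joins $y_i$ to the first vertex of $W$. These edges lie in $P_i$. The graph is simple and bipartite.

**Lemma 2.** *The instance has $\mathrm{OPT}\le4r$. For $1\le\alpha\le\omega/400$, a feasible set of cost at most $4\alpha r$ determines, together with $(a,b)$, a list of at most $24\alpha\log n$ indices that contains $\pi(a,b)$.*

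*Proof.* The set $A=\{a,b,z_1,\dots,z_r\}$ costs $3r$. It covers exactly $2N$ edges of every part except part $\pi(a,b)$, where it covers $2N-1$. Adding $y_{\pi(a,b)}$ makes it feasible.

A set $S$ of cost at most $4\alpha r$ avoids $W$ and has at most $4\alpha$ vertices outside $A$. If $S$ is feasible, one of these vertices touches part $\pi(a,b)$. List the index $i$ for each $y_i\in S$, and list $T_a\cap T_b\cap T_v$ for each $v\in (S\setminus A)\cap(L\cup R)$. This list contains $\pi(a,b)$, and Lemma 1 bounds its length. ∎

**Theorem 1.** *Let $n$ be sufficiently large, $r\le n/\log^2n$, $\omega=(r/\log n)^{1/3}$ and $1\le\alpha\le\omega/400$. Every randomized one-pass $\alpha$-approximation algorithm for `Partition-VC` with $n$ vertices and $r$ parts uses $\Omega(n^2\log(\omega/\alpha))$ bits. This holds for bipartite graphs with equal demands and costs in $\{1,r,5r^2\}$.*

*Proof.* Choose $(a,b)$ uniformly at random. Fix the random bits of the algorithm so that it succeeds with probability at least $2/3$ over $\pi$ and $(a,b)$. Let $p_{ab}$ be its success probability given $(a,b)$.

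Let $M$ consist of the memory state after the first phase, together with all degrees $d_i(v)$. From $M$ and $(a,b)$ we can generate the second phase and compute the output. If the output costs at most $4\alpha r$, we form the list of Lemma 2; otherwise we take the empty list. The list has at most $\delta|T_a\cap T_b|$ entries, where $\delta=48\alpha/\omega\le1/8$.

Conditioning on whether the algorithm succeeds gives
$$H(\pi(a,b)\mid M)\le 1+\log|T_a\cap T_b|-p_{ab}\log(1/\delta).$$
The labels $\pi(a,b)$ are independent, so
$$H(M)\ \ge\ \sum_{a,b} I(\pi(a,b);M)\ \ge\ N^2\Big(\tfrac23\log\tfrac1\delta-1\Big)\ \ge\ \tfrac13N^2\log\tfrac1\delta .$$
The degrees account for only $O(nr\log n)=o(n^2)$ bits of $M$. Finally, $\log(1/\delta)\ge\frac13\log(\omega/\alpha)$, because $\omega/\alpha\ge400$. ∎

If also $r\ge\log^2n$, then $\omega\ge r^{1/6}$, so ratio $O(\log r)$ requires $\Omega(n^2\log r)$ bits. The same bound holds for ratio $r^{1/3-\varepsilon}$ when $0<\varepsilon<1/3$ is fixed and $r\ge(\log n)^{1/\varepsilon}$.

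## 3 A one-pass approximation algorithm for the `Partition-VC` problem

In this section we show that the exponent $1/3$ cannot be raised. Assume that the costs are at most $n^{O(1)}$ and that some demand is positive. By adding empty parts, we may take $r\ge8$ to be a power of 8. Put $\sigma=r^{1/3}$.

We run one copy of the algorithm for each power of two $B$ between 1 and $2c(V)$. In that copy, $c_v$ is replaced by the least power of two that is at least $\max\{c_v/(4B),\,1/(4n)\}$. If $\mathrm{OPT}\le B<2\,\mathrm{OPT}$, an optimal set has new cost at most 1. Until Theorem 2, all costs are the new ones.

Call $v$ *small* if $c_v\le1/r$, and *large* otherwise. We treat separately the three classes of edges with two, one and no large endpoints. For the class under discussion, $f_i(S)$ is the number of its edges in $P_i$ that $S$ covers, and $d_i(v)=f_i(\{v\})$.

For each class we specify lower bounds on $f_i(S)$ that can be computed from the memory. We say that these values are *certified* for $S$ in part $i$. A value certified for a set is also certified for its supersets. The memory is a *$\beta$-summary* if the following holds:

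> For every $S^\star$ with $c(S^\star)\le1$, there is a set $S$ with $c(S)\le\beta$ for which a value of at least $f_i(S^\star)$ is certified in every part $i$.

In each analysis we fix $S^\star$, and write $X$ for its large vertices and $Y$ for its small ones. Note that $|X|<r$. Let $\Gamma$ be the set of powers of two between 1 and $32rn^2$.

### Edges with two large endpoints

Let $n'$ be the least power of two that is at least $n$. Put $m_\ell=n'/(2^{\ell+1}\sigma)$, and let $h=O(\log n)$ be the least $\ell\ge0$ with $m_\ell<2r$.

Each large vertex $v$ of cost at most 1 has a *level*, initially 0, and a list $\Lambda_v$ of parts, initially empty. It is *retired* when its level is $h$, and it is *rich* in part $i$ once $d_i(v)\ge r^2$. All parts start *open*. A vertex $a$ may *delegate* parts of its list to other vertices, called its *deputies*. Delegated parts stay in the list. We write $U(a,b)$ for the set of parts in $\Lambda_a\cap\Lambda_b$ that $a$ has not delegated.

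---

**Algorithm 1:** Processing an edge $uv\in P_i$ with two large endpoints

1. Increase the counters $d_i(u)$ and $d_i(v)$.
2. For each endpoint $x$ that has just become rich in $i$, in turn, apply the first case that fits.
   - (a) If $i$ has fewer than $r$ *reserves* of cost exactly $c_x$, make $x$ a reserve of $i$.
   - (b) If $i$ is closed or $x$ is retired, do nothing.
   - (c) If $c_x<1/\sigma^2$, close $i$.
   - (d) Otherwise $x$ *joins* $i$ at its current level $\ell$:
     - Add $i$ to $\Lambda_x$.
     - If $m_\ell$ vertices have now joined $i$ at level $\ell$, close $i$.
     - If $x$ has now joined $\sigma^2c_x$ parts at level $\ell$, raise its level by one.
     - While there are distinct $a,b$ such that $b$ is not a deputy of $a$ and $|U(a,b)|\ge\sigma c_b$, make $b$ a deputy of $a$, and let $a$ delegate $U(a,b)$ to $b$.
3. Store $uv$ if both endpoints cost at most 1 and some endpoint is not rich in $i$, is a reserve of $i$, is retired, or is a deputy of the other.

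---

The thresholds $m_\ell$ and $\sigma^2c_x$ in case (d) are positive integers.

**Lemma 3.** *Algorithm 1 produces an $O(\sigma\log r\log n)$-summary using $\tilde O(nr^3)$ bits.*

*Proof.* Let $V_\ell$ be the set of vertices that ever reach level $\ell$. We claim that
$$c(V_\ell)\le2\sigma m_\ell .\tag{1}$$
This is clear for $\ell=0$. At most $rm_\ell$ joins occur at level $\ell<h$, and each $v\in V_{\ell+1}$ made $\sigma^2c_v$ of them. Hence $c(V_{\ell+1})\le rm_\ell/\sigma^2=2\sigma m_{\ell+1}$. In particular $c(V_h)<4\sigma r$, so at most $4r^3$ vertices are retired.

Each list satisfies $|\Lambda_a|\le h\sigma^2c_a$. A join increases any $|U(a,b)|$ by at most one. So a deputy $b$ of $a$ receives at least $\sigma c_b$ parts, and fewer than $\sigma c_b+1$. Different deputies of $a$ receive disjoint sets of parts. Thus $a$ has at most $r$ deputies, and
$$\sum_{b\text{ deputy of }a}c_b\le h\sigma c_a .\tag{2}$$
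Each part has at most $r\log r$ reserves. It follows that step 3 stores $O(nr^3)$ edges. The sets $U(a,b)$ can be recomputed when needed, so the memory bound holds.

Call part $i$ *doubtful* for $X$ if, at the end of the stream, one of the following holds:

- $i$ is closed;
- some $a\in X$ has delegated $i$;
- $i\in U(a,b)$ for distinct $a,b\in X$, where $b$ is not a deputy of $a$.

Suppose that an edge $ab\in P_i$ inside $X$ was not stored, and that $i$ is never closed. When step 3 considered this edge, both endpoints had joined $i$, and $b$ was not a deputy of $a$. From then on, $i$ lies in $U(a,b)$ unless $a$ has delegated it, and $a$ delegates all of $U(a,b)$ if $b$ becomes its deputy. So $i$ is doubtful. Consequently, if $i$ is not doubtful, all edges of $P_i$ inside $X$ are stored, and we certify the exact value $f_i(X)$.

If $w\notin X$ is rich in $i$, we say that $w$ *repairs* $i$. Since $G$ is simple, we may certify for $X\cup\{w\}$ the value
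$$\sum_{v\in X}d_i(v)+d_i(w)-\binom{|X|+1}{2}\ \ge\ \sum_{v\in X}d_i(v)\ \ge\ f_i(X).$$
It remains to repair all doubtful parts cheaply. If $v$ is rich in $i$ but is not a reserve of $i$, then $i$ has $r$ reserves of cost $c_v$. One of them is outside $X$, so $i$ can be repaired at cost $c_v$. There are four kinds of doubtful parts.

*Parts closed in case (c).* Each can be repaired at cost less than $1/\sigma^2$, for a total of at most $\sigma$.

*Parts closed at level $\ell$ in case (d).* Each has at least $m_\ell-r\ge m_\ell/2$ rich vertices in $V_\ell\setminus X$. Giving value $2/m_\ell$ to every vertex of $V_\ell\setminus X$ repairs these parts fractionally, at cost at most $4\sigma$ by (1). The integrality gap of `Set Cover` on $r$ elements is at most $1+\ln r$ [10]. So all levels together cost $O(h\sigma\log r)$.

*Parts delegated by $a\in X$ to a deputy $b$.* If $b\notin X$, then $b$ repairs all of them. If $b\in X$, we repair them one at a time, at total cost at most $(\sigma c_b+1)\min\{c_a,c_b\}\le\sigma c_ac_b+c_b$. By (2) and $c(X)\le1$, the sum over all $a$ and $b$ is at most $(h+1)\sigma$.

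*Parts in $U(a,b)$, where $a,b\in X$ and $b$ is not a deputy of $a$.* There are fewer than $\sigma c_b$ of them, and each can be repaired at cost $c_a$. The sum over all pairs is at most $\sigma$.

Adding all the repairing vertices to $X$ gives the required set. ∎

### Edges with one large endpoint

Put $D=8r^2$. Number the edges of $P_i$ at each small vertex $v$ in order of arrival, and store the first $D$ of them. For $\lambda\in\Gamma$, an edge with number $j>D$ is *$\lambda$-early* if $j\le\lambda c_v$, and *$\lambda$-late* otherwise. For each $i$ and $\lambda$, we count the early edges and the late edges at every vertex.

**Lemma 4.** *This is a 3-summary using $\tilde O(nr^3)$ bits.*

*Proof.* Fix $i$, a scale $\lambda\in\Gamma$ and a set $Y'$ of small vertices. Add up the stored edges covered by $X\cup Y'$, the late edges at $Y'$, and the early degrees of all vertices of $X\cup Y'$. Then subtract
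$$|X|\cdot|\{v\in Y':\lambda c_v>D\}| ,\tag{3}$$
which bounds the number of edges counted twice. We certify the result for $X\cup Y'$. If $Y'$ covers all late edges, this value falls short of $f_i(X\cup Y')$ by at most (3).

Consider the small vertices $v\notin Y$ with $d_i(v)>D$. If their total cost is less than $1/r$, let $F_i$ contain all of them, and take $Y'=Y\cup F_i$ and $\lambda=1$. Then all late edges are covered and (3) is zero.

Otherwise, sort these vertices by decreasing $d_i(v)/c_v$, and let $F_i$ be the shortest prefix of cost at least $1/r$. Let $\theta\le4n^2$ be the last ratio in the prefix. Take $Y'=Y\cup F_i$ and $\lambda\in\Gamma\cap[\theta,2\theta)$. Again $Y'$ covers all late edges.

Each $v\in F_i$ has at least $d_i(v)-r\ge\theta c_v/2$ edges that $S^\star$ misses. So adding $F_i$ gains at least $\theta/(2r)\ge\lambda/(4r)$ edges. Since $c(Y')\le2$, the loss (3) is at most $2r\lambda/D=\lambda/(4r)$.

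In both cases $c(F_i)\le2/r$, so $S^\star\cup\bigcup_iF_i$ is the required set. ∎

### Edges with no large endpoint

Our building block is a *run* at scale $\lambda\in\Gamma$. A run assigns a weight to each edge it receives. The *load* of a vertex is the total weight of its edges, and may not exceed $c_v$. Several runs may form a *pool* of capacity $\tau$, in which case the sum of their loads at $v$ may not exceed $\tau c_v$.

An arriving edge gets the largest weight in $[0,1/\lambda]$ that these constraints allow. It is *full* if its weight is $1/\lambda$, and *blocked* otherwise. A vertex is *tight* for a run or a pool if the corresponding constraint holds with equality. The *weight of a run* is the sum of its edge weights. Three facts are immediate.

- Once processed, a blocked edge has an endpoint that is tight for the run or for its pool.
- The tight vertices of a run cost at most twice its weight. The tight vertices of a pool cost at most $2/\tau$ times the total weight of its runs.
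- In each run, at most $\lambda c_v$ full edges meet $v$.

Put $J=\log r+2$ and $\eta=1/(32(J+1)r^2)$. A run keeps its loads, its numbers of full and blocked edges, and a *cut sparsifier* of its full edges. This is a weighted graph that preserves every cut within a factor $1\pm\eta$. It can be maintained deterministically in one pass with $\tilde O(n/\eta^2)$ bits, by applying merge-and-reduce to the sparsifiers of [5] (see [16]). The reduce step can be done by exhaustive search within this space.

The number of edges covered by a set $S$ is half the sum of the cut of $S$ and the cuts of its single vertices. So the sparsifier also preserves coverage within a factor $1\pm\eta$. The *estimate* of a run for $S$ is $1-\eta$ times the coverage of $S$ in its sparsifier. It never exceeds the number of full edges covered by $S$, and it falls short of that number by at most $2\eta\lambda c(S)$.

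Let $s_j=2^j/r$ for $1\le j\le J$, so that $s_J=4$. The *thresholds* are $1,\frac14,\frac1{16},\dots$, ending with the first one that is at most $1/(48r)$.

---

**Algorithm 2:** Processing the edges with no large endpoint

1. **Filters.** For each part $i$ and each $\lambda\in\Gamma$, feed the edges of $P_i$ to a *filter* run at scale $\lambda$, which is in no pool. Its blocked edges form the *substream* $g=(i,\lambda)$. All runs on $g$ have scale $\lambda$.
2. **Epochs.** Cut each substream into epochs $1,\dots,J$. Epoch $j$ is fed to a fresh *base* run, and ends as soon as that run has weight at least $s_j$. The base runs of epoch $j$ of all substreams form one pool of capacity $\sigma^2s_j$. Let $H_j$ be its set of tight vertices. Discard any substream that completes epoch $J$.
3. **Overlaps.** For substreams $g,g'$ that have completed epoch $j<J$, let $w^g,w^{g'}$ be the final loads of their base runs in that epoch. Define
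$$K_j(g,g')=\frac1{s_j}\sum_v\frac{w^g_v\,w^{g'}_v}{c_v}.$$
4. **Extra runs.** Suppose that $g$ completes epoch $j<J$. For every $g'$ that completed epoch $j$ earlier and every threshold $\kappa\le K_j(g,g')$, start an *extra* run for $g$ in a pool $\Pi(j,g',\kappa)$ of capacity $\sigma s_j/\sqrt\kappa$. This run receives each edge of epoch $j+1$ of $g$ that has no endpoint in $H_{j+1}$ just after the base run has processed it.

---

A *plan* for part $i$ chooses a substream $(i,\lambda)$ that was not discarded, and one base or extra run for each epoch that this substream entered. The *support* of the plan consists of $H_1\cup\dots\cup H_J$ and the tight vertices of the chosen runs and of their pools.

Every edge of $P_i$ in this class is full in the filter, full in the chosen run of its epoch, or neither. The support covers all edges of the third kind, and their number is known from the counters. For any set $S$ of small vertices, add to this number the estimates for $S$ of the filter and of the chosen runs. We certify the result for the union of $S$ and the support. It is at least
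$$f_i(S)-2\eta(J+1)\lambda\,c(S).\tag{4}$$
If $\lambda=1$, no edge is full, and the result is at least $f_i(S)$.

**Analysis of Algorithm 2**

We first select one substream for each part.

**Lemma 5.** *There are a set $A$ of small vertices with $c(A)\le3$ and scales $\lambda_1,\dots,\lambda_r\in\Gamma$ such that, for every $i$:*

*(i) the set $A$ misses at most $\lambda_i/r$ edges of the substream $(i,\lambda_i)$;*

*(ii) every plan using this substream certifies at least $f_i(Y)$ for the union of $A$ and its support.*

*Proof.* Start with $F_i=\emptyset$. While $c(F_i)<1/r$ and $Y\cup F_i$ misses an edge of $P_i$, add the small vertex that covers the most missed edges per unit cost. Put $Y_i=Y\cup F_i$ and $A=\bigcup_iY_i$. Then $c(F_i)\le2/r$, so $c(Y_i)\le2$ and $c(A)\le3$. If $Y_i$ misses no edge of $P_i$, take $\lambda_i=1$, and both claims hold.

Otherwise, let $\theta\in[r,4n^2]$ be the ratio of the last vertex added. The greedy ratios do not increase. Hence $f_i(Y_i)\ge f_i(Y)+\theta/r$, and $Y_i$ misses at most $\theta c_v$ edges at any vertex $v$. Take $\lambda_i\in\Gamma\cap[4r\theta,8r\theta)$. For $S=Y_i$, the loss in (4) is at most $\lambda_i/(8r^2)\le\theta/r$. This proves (ii).

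Let $Z$ be the set of tight vertices of the filter. At a vertex $v\in Z\setminus Y_i$, the missed edges have weight at most $\theta c_v/\lambda_i\le c_v/2$. So at least $c_v/2$ of the load of $v$ comes from edges to $Y_i$. The loads on $Y_i$ sum to at most 2, and therefore $c(Z\setminus Y_i)\le4$. Every blocked edge missed by $Y_i$ meets $Z\setminus Y_i$, so there are at most $4\theta\le\lambda_i/r$ such edges. ∎

Call the substreams $(i,\lambda_i)$ *selected*. By (i), every base or extra run on a selected substream satisfies
$$\text{weight of the run}\ \le\ (\text{sum of its loads on }A)+1/r.\tag{5}$$
The right side is less than 4, so no selected substream is discarded.

**Lemma 6.** *The selected substreams have plans such that the union of their supports costs $O(\sigma\log r\log n)$.*

*Proof.* An edge has weight at most $1/r$, so a base run of epoch $j$ has weight at most $2s_j$. There are $r|\Gamma|$ substreams, which gives
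$$c(H_j)\le 4r|\Gamma|/\sigma^2=O(\sigma\log n).$$
For epoch 1 we choose the base runs. Their tight vertices cost at most $r\cdot4s_1=8$ in total.

Now fix $j<J$, and write $s=s_j$ and $K=K_j$. We show how to choose the runs for epoch $j+1$ at additional cost $O(\sigma\log r)$. Since $J=O(\log r)$, this proves the lemma.

We have $\sum_vw^{g'}_v\le4s$, $w^g_v\le c_v$ and $\sum_gw^g_v\le\sigma^2s\,c_v$. Therefore
$$K(g,g')\le4\qquad\text{and}\qquad\sum_gK(g,g')\le4\sigma^2s .$$
In particular, the pool $\Pi(j,g',\kappa)$ contains at most $4\sigma^2s/\kappa$ runs.

Each edge received by an extra run is either full in the corresponding base run or meets a tight vertex of that base run. So the extra run weighs at most three times as much as the base run, that is, at most $6s_{j+1}=12s$. It follows that the tight vertices of $\Pi(j,g',\kappa)$ cost at most $96\sigma s/\sqrt\kappa$.

By (5), any $t$ runs of this pool on selected substreams have total weight at most $3\sigma s/\sqrt\kappa+t/r$. Choosing these $t$ runs therefore adds vertices of cost at most
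$$102\,\sigma s/\sqrt\kappa+2t/r\tag{6}$$
to the supports.

Let $Q$ be the set of selected substreams that entered epoch $j+1$ and have no run chosen for it yet. Suppose that $q=|Q|\ge96/s$. By (5), each $g\in Q$ has $\sum_{v\in A}w^g_v\ge s-1/r\ge s/2$. The Cauchy–Schwarz inequality gives
$$\sum_{g,g'\in Q}K(g,g')\ \ge\ \frac1s\sum_{v\in A}\frac{\big(\sum_{g\in Q}w_v^g\big)^2}{c_v}\ \ge\ \frac{(qs/2)^2}{s\,c(A)}\ \ge\ \frac{q^2s}{12}.$$
The diagonal terms contribute at most $4q\le q^2s/24$. Since $K$ is symmetric, some $g'\in Q$ has $\sum_gK(g,g')\ge qs/48$, where the sum is over those $g\in Q$ that completed epoch $j$ after $g'$.

Let $t_\kappa$ be the number of these $g$ with $K(g,g')\ge\kappa$. The terms below the least threshold contribute at most $q/(48r)\le qs/96$. Hence $\sum_\kappa4\kappa t_\kappa\ge qs/96$. As $\sum_\kappa\sqrt\kappa\le2$, some threshold satisfies
$$t_\kappa\ge\frac{qs}{768\sqrt\kappa}.$$
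All these $t_\kappa$ substreams have runs in $\Pi(j,g',\kappa)$, and we choose those runs. By (6), this costs $O(\sigma t_\kappa/q)+2t_\kappa/r$.

Repeat this step while $q\ge96/s$. The fractions $t_\kappa/q$ sum to at most $1+\ln r$, so the total cost is $O(\sigma\log r)$. For the remaining substreams choose the base runs. There are fewer than $96/s$ of them, and the tight vertices of each cost at most $8s$. ∎

**Combining the Summaries**

**Theorem 2.** *For simple graphs with positive integer costs at most $n^{O(1)}$, `Partition-VC` has a deterministic one-pass $O(r^{1/3}\log r\log n)$-approximation algorithm that uses $\tilde O(nr^6)$ bits and exponential time.*

*Proof.* By Lemmas 5 and 6, Algorithm 2 produces an $O(\sigma\log r\log n)$-summary. It has $\tilde O(r^2)$ runs, each using $\tilde O(n/\eta^2)=\tilde O(nr^4)$ bits. All costs, scales and capacities are powers of two between $n^{-O(1)}$ and $n^{O(1)}$, so each load takes $O(\log n)$ bits. Lemmas 3 and 4 handle the other two classes of edges, and there are $O(\log n)$ values of $B$.

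After the pass, enumerate all vertex sets and their certified values, reusing space. Accept a set if, for some $B$ and in every part $i$, its best certified values in the three classes sum to at least $k_i$. Every accepted set is feasible. Output an accepted set of least original cost.

Consider the copy with $\mathrm{OPT}\le B<2\,\mathrm{OPT}$, and let $S^\star$ be optimal. The union of the three sets promised by the summaries is accepted. Its new cost is $O(\sigma\log r\log n)$, and its original cost is at most $4B$ times its new cost. ∎

### 3.1 Extensions

We now examine which features of the problem the lower bound needs.

**Unit costs:** Suppose that $r\le n^{1/3}$, and take $N=\lfloor n/(5r)\rfloor$ in Section 2. Merge the hubs into one vertex, give each edge of the second phase its own endpoint in $W$, and set all costs to 1. Then $\mathrm{OPT}\le4$. A vertex of $W$ touches at most one part, which is known from $M$ and $(a,b)$, so it adds at most one index to the list. The proof of Theorem 1 now gives $\Omega(n^2/r^2)$ bits for every ratio $1\le\alpha\le\omega/400$.

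**The sets $P_i$ may overlap:** The algorithm of [6] also allows an edge to lie in several sets. In that setting even estimating OPT is hard. Keep the assumptions of Section 2. In the first phase, let each edge $ab$ be either absent or present in all $P_i$ with $i\in T_a\cap T_b$.

If the edge named in the second phase is absent, then $\mathrm{OPT}\le3r$. If it is present, the set $A$ of Lemma 2 falls short in every part in $T_a\cap T_b$. By Lemma 1, a feasible set then contains a vertex of $W$ or at least $\omega/12$ vertices of cost $r$, so $\mathrm{OPT}\ge\omega r/12$.

An estimate within a factor smaller than $\omega/36$ therefore recovers any requested one of $N^2$ bits from the memory state and the degrees. This is the `Index` problem, whose randomized one-way communication complexity is $\Omega(N^2)$ [15]. So such an estimate needs $\Omega(n^2)$ bits of memory.

**Approximate demands:** The lower bound does depend on meeting the demands exactly. Following [17], keep a $(1\pm\varepsilon)$ cut sparsifier of each part, using $\tilde O(nr/\varepsilon^2)$ bits. Apply the edge-weighted algorithm of [6] to the sparsifiers, with demands $(1-\varepsilon)k_i$. The resulting set costs $O(\log r)\cdot\mathrm{OPT}$ and covers at least $(1-2\varepsilon)k_i$ edges of each part.

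## 4 Conclusion

In polynomial time, `Partition-VC` has the same order of approximability as `Set Cover` on $r$ elements. In one pass with $n\cdot\mathrm{poly}(r,\log n)$ bits and unlimited time, the two problems separate. The latter can be solved exactly, while the best ratio for the former, with polynomially bounded costs, is $r^{1/3}$ up to powers of $\log n$.

We have not tried to optimize the logarithmic factors or the factor $r^6$ in the memory. We do not know whether the ratio of Theorem 2 can be reached in polynomial time with similar memory, or how many passes are needed to recover the $O(\log r)$ ratio of [6].
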